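# Reactive Drift Is Polynomially Harder than Oblivious Drift in Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the dynamic regret bound $\tilde O(\gamma^{7/8}B_T^{1/4}T^{3/4})$ of weighted Gaussian process bandits (Deng et al., 2022) can be improved. The answer depends on whether the drift is fixed in advance or may react to the history, even when the budget $B_T$ is known and the environment cannot see the current action. For the quadratic kernel on the sphere, the exponent $7/8$ can be lowered to $1/4$ under oblivious drift and to $5/16$ under reactive drift, and no further in either case. We also construct one continuous kernel on $[0,1]$ whose minimax regret is $\tilde\Theta(B_T^{1/4}T^{3/4})$ under oblivious drift and $\tilde\Theta(B_T^{2/9}T^{7/9})$ under reactive drift. The lower bound comes from an environment that repeatedly transports the learner's posterior back to the prior. Both upper bounds are attained by a restarted power iteration.

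## 1 Introduction

Gaussian process (GP) bandits model the sequential optimization of a function in a reproducing kernel Hilbert space (RKHS) from noisy evaluations (Srinivas et al., 2010). In the non-stationary version the function moves, and its total movement in RKHS norm is at most $B_T$. Deng et al. (2022) analyzed WGP-UCB, which discounts old observations. They obtained regret $\tilde O(\gamma^{7/8}B_T^{1/4}T^{3/4})$, where $\gamma$ is a weighted maximum information gain.

In applications, the function often moves because of the learner. Recommendations alter preferences, and trades move prices. We call such drift *reactive*, and drift that is fixed in advance *oblivious*. The argument of Deng et al. handles drift through pathwise inequalities, so it does not distinguish between the two. The sharper guarantees that followed are stated for oblivious drift (Hong et al., 2023; Iwazaki and Takeno, 2025).

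One might expect the distinction to be harmless once $B_T$ is known. With finitely many arms it is: restarting a high-probability adversarial algorithm (Auer et al., 2002) gives the optimal rate in both models, up to logarithms. The distinction also bears on a question raised by Deng et al. They ask whether GP bandits meet the base-algorithm condition of Wei and Luo (2021), and with which stationary regret $C(t)$ and drift measure $\Delta(t)$.

In this paper, we show that the two models have polynomially different minimax regret. In high dimension, an efficient learner first acquires a few bits about the maximizer and then amplifies them. A reactive environment can erase those bits by moving the function very little.

**Contributions.** First, we construct a posterior-erasing environment. For the quadratic kernel in $\mathbb R^d$, it forces every algorithm to incur regret $\tilde\Omega(\min\{T,d^{5/6}B_T^{1/3}T^{2/3}\})$. Concatenating stationary instances, the usual method, gives $d^{2/3}$ in place of $d^{5/6}$.

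Second, we give an algorithm that reaches the largest tolerable drift rate in both models. For this kernel $\gamma=\tilde\Theta(d^2)$, and the bounds compare as follows, up to logarithms.

| | Exponent $a$ in $\gamma^aB_T^{1/4}T^{3/4}$ | Nontrivial for $B_T/T$ below |
|---|---|---|
| Deng et al. (2022) | $7/8$ | $d^{-7}$ |
| Wang et al. (2023) | $3/4$ | $d^{-6}$ |
| Hong et al. (2023), oblivious | $3/8$ (implied) | $d^{-3}$ |
| This paper, reactive | $5/16$, optimal | $d^{-5/2}$, optimal |
| This paper, oblivious | $1/4$, optimal | $d^{-2}$, optimal |

Third, we construct fixed kernels on $[0,1]$ for which we determine both minimax rates up to logarithms. The two rates have different exponents of $T$. For some of these kernels, no algorithm meets the condition of Wei and Luo under reactive drift with the optimal $C(t)$, unless $\Delta(t)$ is polynomially inflated.

**Related Work.** Variation budgets go back to Besbes et al. (2014). Forgetting strategies were analyzed for linear bandits by Cheung et al. (2019), Russac et al. (2019) and Wang et al. (2023), and for kernels by Zhou and Shroff (2021). Wu (2026) corrects the time-uniform confidence bound used in the weighted analyses. We use none of these bounds.

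The kernel lower bounds of Cai and Scarlett (2025) and Iwazaki and Takeno (2025) use oblivious sequences. Hong et al. (2023) verify the condition of Wei and Luo for GP-UCB, with drift inflated by a factor of about $\gamma$.

Marinov and Zimmert (2021) and Qian and Wei (2026) show that adaptive adversaries can prevent one algorithm from meeting two regret guarantees at once. Our separation concerns a single, known budget. We know of no earlier polynomial separation of this kind.

For stationary quadratic rewards, Lattimore and Hao (2021) and Huang et al. (2021) showed that adaptive sampling attains a $d^2$ sample complexity, the latter through a noisy power method. Kotłowski and Neu (2019) study static regret for adversarial quadratic rewards. Our algorithm builds on this line of work and on the iteration of Oja (1982), whose gap-free analysis appears in Allen-Zhu and Li (2017). A tolerance of order $1/\sqrt d$ for perturbations of the power method appears in Hardt and Price (2014). Our lower bound shows that, under reactive drift, no equally fast algorithm avoids this factor.

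## 2 Problem Statement and Preliminaries

Let $k$ be a continuous kernel on a compact set $D$, with $k(x,x)\le1$ and RKHS norm $\|\cdot\|_k$. In round $t$, the environment fixes $f_t$ with $\|f_t\|_k\le1$. The learner then chooses $x_t\in D$, possibly at random, and observes $y_t=f_t(x_t)+\xi_t$. The noise is $1$-sub-Gaussian conditionally on the past, $f_t$ and $x_t$. Our lower bounds use independent $\mathcal N(0,1)$ noise. The dynamic regret is
$$R_T=\sum_{t=1}^T\Big(\max_{x\in D}f_t(x)-f_t(x_t)\Big).$$

**Time-varying Budget:** We require $\sum_{t<T}\|f_{t+1}-f_t\|_k\le B_T$ almost surely. The learner knows $T$ and $B_T$.

**Oblivious and Reactive Drift:** Under oblivious drift, $f_1,\dots,f_T$ are deterministic. Under reactive drift, $f_t$ may depend on $(x_i,y_i)_{i<t}$ and on the environment's own randomness, but not on the learner's coins in round $t$. We treat both models at once by setting
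$$p=2\ \text{ (oblivious)},\qquad p=5/2\ \text{ (reactive)}.$$
We write $\mathcal R_p(k;T,B_T)$ for the minimax expected regret in the corresponding model.

**Quadratic Kernel:** For $d\ge12$ and $0<s\le1$, let $k_{d,s}(x,x')=s^2\langle x,x'\rangle^2$ on the unit sphere $\mathbb S^{d-1}$. Its RKHS consists of the functions $f(x)=x^\top\Theta x$ with $\Theta$ symmetric, and $\|f\|_k=\|\Theta\|_F/s$. The uniform law on the sphere is denoted by $\mu$.

**Maximum Information Gain:** Let $\gamma_T=\max\frac12\log\det(I+K)$, where $K$ ranges over kernel matrices of $T$ points. For $k_{d,1}$, the feature dimension is $d(d+1)/2$, so $\gamma_T=O(d^2\log T)$. The $\binom d2$ points $(e_i+e_j)/\sqrt2$ have $K\succeq I/2$, so $\gamma_T=\Omega(d^2)$ for $T\ge d^2$.

## 3 Posterior-Erasing Environments

In this section, we construct the hard environment. Fix an amplitude $a\in(0,s/2]$, and set
$$r=\lceil\log d\rceil,\qquad \ell=\Big\lfloor\frac{d^2}{4e^2r^2a^2}\Big\rfloor .$$
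Time is divided into blocks of $\ell$ rounds. Within a block, the reward function is $a\langle u,x\rangle^2$ for a hidden unit vector $u$. Initially $u\sim\mu$.

**Environment:** At the end of a block, the environment computes
$$\nu(du)\propto\exp\Big(-\frac12\sum_{i\in\text{block}}\big(y_i-a\langle u,x_i\rangle^2\big)^2\Big)\,\mu(du). \tag{1}$$
It takes an optimal coupling of $\nu$ and $\mu$ for the Wasserstein distance $W_1$ with Euclidean cost. It then draws the next hidden vector $u'$ from this coupling, conditionally on $u$. Apart from a cutoff that enforces the budget, this is the whole construction. It does not depend on the learner's algorithm.

The analysis has three steps. **(I)** The learner does not find $u$ within one block. **(II)** The posterior $\nu$ lies within $O(1/\sqrt d)$ of the prior, so each move is cheap. **(III)** After the move the posterior is exactly the prior, so nothing carries over between blocks. The following lemma supplies the first two steps.

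**Lemma 1.** *Suppose $u\sim\mu$, and a deterministic learner makes $\ell$ queries. Then $\mathbb E\langle u,x\rangle^2\le1/2$ for every unit vector $x$ computed from the transcript, and $\mathbb E\,W_1(\nu,\mu)\le4/\sqrt d$.*

**Theorem 2.** *There is a universal $c>0$ such that, for $p\in\{2,5/2\}$ and all $T\ge1$ and $B_T>0$,*
$$\mathcal R_p(k_{d,s};T,B_T)\ \ge\ c\,T\min\Big\{s,\ \Big(\frac{s\,d^{p}B_T}{T\log^2d}\Big)^{1/3}\Big\}.$$

**Proof Sketch for Theorem 2.** Every round costs the learner $a/2$ in expectation. Drawing a fresh $u$ after each block costs the environment about $a/s$, and gives the bound for $p=2$. Transporting the posterior has the same effect on the learner and is cheaper by a factor of order $\sqrt d$. The full proofs are in Appendix B.

## 4 Restarted Power Iteration

In this section, we give an algorithm for a slightly more general observation model, which Section 5 needs:
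$$y_t=x_t^\top\Theta_tx_t+c_t+\xi_t,\qquad \|\Theta_t\|\le s,\qquad \sum_{t<T}\|\Theta_{t+1}-\Theta_t\|\le sB_T. \tag{2}$$
Matrix norms without a subscript are operator norms. The pair $(\Theta_t,c_t)$ is fixed before the learner's coins in round $t$, and $|x^\top\Theta_tx+c_t|\le1$ on the sphere. In the oblivious case, only the matrices $\Theta_t$ must be deterministic. The kernel $k_{d,s}$ is covered by taking $c_t=0$.

Let $M_t=\Theta_t-(\operatorname{tr}\Theta_t/d)I$. The regret in round $t$ equals $\lambda_{\max}(M_t)-x_t^\top M_tx_t$.

**Probe:** A probe at a unit vector $v$ takes one round. It uses one of the following three options, each with probability $1/3$, and returns an unbiased estimate $G$ of $M_tv$.

1. Query $v$, and return $G=3y_tv$.
2. Query a point drawn from $\mu$, and return $G=-3y_tv$.
3. Draw a uniform unit vector $z\perp v$, query $(v+z)/\sqrt2$, and return $G=3(d-1)y_tz$.

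**Algorithm 1: Restarted Power Iteration (RPI).** The input is an accuracy $\varepsilon\in(0,s]$. Set
$$L=\lceil3\log(dT)\rceil,\quad \eta=\frac{\varepsilon}{3000\,d^2L^2},\quad n=\Big\lceil\frac L{\eta\varepsilon}\Big\rceil,\quad N=8Ln,\quad H=\Big\lceil\frac{sN}{\varepsilon}\Big\rceil .$$
In each period of $H$ rounds, do the following.

1. Perform $8L$ runs. A run draws $w_0\sim\mu$. For $i=0,\dots,n-1$, it probes at $v_i=w_i/\|w_i\|$, receives $G_i$, and sets $w_{i+1}=w_i+\eta\|w_i\|G_i$. (If $w_i=0$, take any unit $v_i$.)
2. For $1\le m\le n$, give the first $m$ steps of each run the score $\rho_m=(\log\|w_m\|-1)/(\eta m)$. Select the run and the value of $m$ with the highest score.
3. In each remaining round, query a uniformly chosen point among $v_0,\dots,v_{m-1}$ of that run.

**Bounds on the score.** Within a run, we index the matrices as $M_0,\dots,M_{n-1}$ and let $\Delta=\sum_i\|M_{i+1}-M_i\|$. The first lemma says that a high score certifies good queries. The second says that a high score is likely to occur.

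**Lemma 3.** *With probability at least $1-(2n+1)e^{-L}$, for all $1\le m\le n$,*
$$\rho_m\le\frac1m\sum_{i<m}v_i^\top M_iv_i+\varepsilon .$$

**Lemma 4.** *Conditionally on the past, with probability at least $1/8$,*
$$\max_m\rho_m\ge\lambda_{\max}(M_0)-2\varepsilon-100\,d^{p-2}\Delta .$$

**Proof Sketch for Lemma 4.** A random start has correlation about $1/\sqrt d$ with any direction chosen before it. Under reactive drift we follow the top eigenvector of $M_0$, and the drift must be small compared with this correlation. Under oblivious drift we instead run the iteration backward from the end of the run. This yields a direction that absorbs the drift exactly and is still independent of the start.

**Theorem 5.** *In model (2), RPI with a suitable $\varepsilon$ satisfies, for a universal constant $C$,*
$$\mathbb ER_T\le C\log(dT)\,\big(s^2d^{p}(1+B_T)\big)^{1/4}\,T^{3/4}.$$

The full proofs are in Appendix C.

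## 5 Dynamic Regret

In this section, we combine the two bounds. The proofs are in Appendix D.

**Order analysis for the quadratic kernel.** Theorems 2 and 5 show that regret becomes linear at the drift rate $B_T/T=d^{-p}$, up to logarithms. For example, take $T=d^3$ and $B_T=d^{3/4}$. The minimax regret is then $\tilde O(d^{-1/16}T)$ under oblivious drift and $\Omega(T)$ under reactive drift.

**Corollary 6.** *Consider bounds $\mathcal R_p(k_{d,1};T,B_T)=\tilde O\big(\gamma_T^{\,a}(1+B_T)^{1/4}T^{3/4}\big)$ that hold uniformly over $d$, $B_T$ and $T\ge d^2$. The smallest valid exponent is $a=1/4$ under oblivious drift and $a=5/16$ under reactive drift.*

**Remark 1.** When $B_T/T$ is far below $d^{-p}$, Theorems 2 and 5 do not match. They have exponents $1/3$ and $1/4$, because RPI pays for its exploration. If queries are free and regret is charged to a separately recommended point, the gap closes. The minimax regret is then $\tilde\Theta(\min\{T,d^{p/3}B_T^{1/3}T^{2/3}\})$ for $s=1$ and $B_T\ge1$.

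**Regret bound for a fixed kernel.** Summing quadratic kernels of growing dimension turns the separation in $d$ into a separation in $T$.

**Theorem 7.** *For every $\alpha\in(0,1]$, there is a continuous kernel $k_\alpha$ on $[0,1]$ with $k_\alpha(x,x)=1$ and the following property. For $p\in\{2,5/2\}$, $T\ge2$ and $0<B_T\le T$,*
$$\frac{c_\alpha T}{\log^{2/3}(2T/B_T)}\Big(\frac{B_T}T\Big)^{\frac{\alpha}{p+2\alpha}}\le\mathcal R_p(k_\alpha;T,B_T)\le C_\alpha T\Big(\frac{1+B_T}T\Big)^{\frac{\alpha}{p+2\alpha}}\log^2T .$$
*In particular, for $\alpha=1$ and $1\le B_T\le T$, the minimax regret is $\tilde\Theta(B_T^{1/4}T^{3/4})$ under oblivious drift and $\tilde\Theta(B_T^{2/9}T^{7/9})$ under reactive drift.*

**Proof Sketch for Theorem 7.** We use an additive kernel on a product of spheres, with dimensions $d_j=2^j$ and scales proportional to $d_j^{-\alpha}$. The lower bound attacks one factor. The upper bound runs one copy of RPI on each factor, and each copy sees the others as the offset $c_t$. A space-filling curve moves the construction to $[0,1]$.

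**Remark 2.** The information gain of $k_\alpha$ grows polynomially. Theorem 7 is therefore consistent with the bound of Deng et al., and with the $T^{2/3}$ rates known for the squared exponential kernel.

**Drift must be amplified.** The condition of Wei and Luo (2021) implies that a base algorithm has regret $O(C(T))$ whenever $\sum_t\Delta(t)\le C(T)/T$. Taking $\Delta(t)=\omega\|f_{t+1}-f_t\|_k$, we can ask how large the factor $\omega\ge1$ must be.

**Corollary 8.** *Let $\alpha<1/2$ and $\beta=\alpha/(2+2\alpha)$. The minimax stationary regret for $k_\alpha$ is $\tilde\Theta(T^{1-\beta})$. Suppose an algorithm has expected regret $\tilde O(T^{1-\beta})$ whenever $\omega B_T\le T^{-\beta}$. Under oblivious drift this is possible with $\omega=1$. Under reactive drift it requires*
$$\omega=\tilde\Omega\big(T^{(1-2\alpha)/(4+4\alpha)}\big).$$

## 6 Conclusion

We have shown that reactive drift can be polynomially harder than oblivious drift in GP bandits with a known budget. For the quadratic kernel, we found the best exponent of the information gain in a bound of the form given by Deng et al. For a family of fixed kernels, we found both minimax rates up to logarithms.

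Two questions remain open. The first is the exact cumulative regret of the quadratic kernel at very small drift rates. The second is whether some kernel has a larger gap than the one between $d^2$ and $d^{5/2}$.

# Appendix

## A List of Notations and Standard Facts

- Model: $p\in\{2,5/2\}$ and $\kappa=d^{p-2}$.
- Lower bound: amplitude $a$, block length $\ell$, $r=\lceil\log d\rceil$, prior $\mu$, posterior $\nu$.
- Algorithm: accuracy $\varepsilon$, step size $\eta$, run length $n$, exploration length $N$, period $H$, and $L=\lceil3\log(dT)\rceil\ge8$.

We use the following standard facts.

- **(F1)** For $u\sim\mu$ and a unit vector $x$, $\mathbb E\langle u,x\rangle^2=1/d$. For integers $j\ge1$, $\mathbb E\langle u,x\rangle^{2j}\le(2j-1)!!/d^j\le(j/d)^j$.
- **(F2)** A $1$-Lipschitz function on $\mathbb S^{d-1}$ has variance at most $1/(d-1)$ under $\mu$. This is the Poincaré inequality on the sphere.
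- **(F3)** $W_1(\nu,\mu)=\sup_g\int g\,d\nu$, where $g$ ranges over $1$-Lipschitz functions with $\int g\,d\mu=0$. An optimal coupling can be chosen measurably in $\nu$ (Villani, 2009, Chapter 5).
- **(F4)** Every nonempty compact, connected, locally connected metrizable space is a continuous image of $[0,1]$ (Hahn–Mazurkiewicz; Willard, 1970, Section 31).

## B Proof of the Lower Bound

Since $d\ge12$, we have $d\ge er$. Together with $a\le1/2$, this gives $\ell\ge1$, and hence
$$\ell\ge\frac{d^2}{60\,r^2a^2}. \tag{3}$$

### B.1 Change of measure

Fix a deterministic learner, and let $Z=(x_i,y_i)_{i\le\ell}$ be the transcript of one block. Let $P$ be the law of $(u,Z)$ when $u\sim\mu$ and $y_i=a\langle u,x_i\rangle^2+\xi_i$. Let $Q$ be its law when $u\sim\mu$ and $y_i=\xi_i$. Under $Q$, the vector $u$ is independent of $Z$.

**Lemma 9.** *For every bounded measurable $g(u,Z)$,*
$$\mathbb E_P|g|\le\sqrt{e\,\mathbb E_Qg^2}+\frac ed\|g\|_\infty .$$

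*Proof.* Use the filtration generated by $u$ and the observations. Set
$$m_i=a\langle u,x_i\rangle^2,\qquad A_i=\sum_{j\le i}m_j^2,\qquad \Lambda_i=\exp\Big(\sum_{j\le i}m_jy_j-\frac{A_i}2\Big).$$
Then $\Lambda_i$ is the likelihood ratio of $P$ to $Q$ at step $i$. The process $\Lambda_i^2e^{-A_i}$ is a $Q$-martingale with mean one.

By Markov's inequality, Jensen's inequality, independence under $Q$, and (F1),
$$Q(A_\ell>1)\le\mathbb E_QA_\ell^{\,r}\le(\ell a^2)^r(2r/d)^{2r}\le e^{-2r}\le d^{-2}.$$
Let $\tau$ be the first $i$ with $A_i>1$, or $\ell$ if there is none. Then $A_\tau\le2$, so $\mathbb E_Q\Lambda_\tau^2\le e^2$. By Cauchy–Schwarz,
$$P(A_\ell>1)=\mathbb E_Q\big[\Lambda_\tau\mathbf 1\{A_\tau>1\}\big]\le e/d .$$
On the complementary event, $\mathbb E_Q[\Lambda_\ell^2\mathbf 1\{A_\ell\le1\}]\le e$. Cauchy–Schwarz then gives
$$\mathbb E_P\big[|g|\mathbf 1\{A_\ell\le1\}\big]\le\sqrt{e\,\mathbb E_Qg^2}.$$
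Adding the contributions of the two events proves the lemma. ∎

### B.2 Proof of Lemma 1

Take $g=\langle u,x(Z)\rangle^2$. By (F1), $\mathbb E_Qg^2\le3/d^2$. Lemma 9 gives $\mathbb E_Pg\le(\sqrt{3e}+e)/d\le1/2$.

For the second claim, fix $\iota>0$. The class of functions in (F3) has a countable dense subset. We can therefore choose a member $g_Z$ of the class, measurably in $Z$, with $\int g_Z\,d\nu\ge W_1(\nu,\mu)-\iota$.

We have $|g_Z|\le2$. By (F2) and independence, $\mathbb E_Q\,g_Z(u)^2\le1/(d-1)$. Since $\nu$ is the conditional law of $u$ given $Z$ under $P$, Lemma 9 yields
$$\mathbb E_PW_1(\nu,\mu)-\iota\le\mathbb E_P\,g_Z(u)\le\sqrt{\frac e{d-1}}+\frac{2e}d\le\frac4{\sqrt d}.$$
Let $\iota\to0$. ∎

### B.3 Proof of Theorem 2

Choose
$$a=\min\Big\{\frac s2,\ \Big(\frac{s\,d^pB_T}{1440\,r^2T}\Big)^{1/3}\Big\}.$$
Every function $a\langle u,\cdot\rangle^2$ has RKHS norm $a/s\le1$. Write the learner as a deterministic function of a random seed and the history.

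**Reactive drift.** First run the environment of Section 3 without a budget. We claim that, at the start of each block, $u$ has law $\mu$ conditionally on the seed and the history.

This holds for the first block. Suppose it holds for a given block. Conditionally on the seed and the earlier history, the learner is deterministic. By Bayes' rule, the law of $u$ given the seed and the history at the end of the block is (1). The pair $(u,u')$ therefore has the optimal coupling as its conditional law. In particular, $u'$ has conditional law $\mu$, which proves the claim.

Lemma 1 now applies to every block, after padding the last block if necessary. Each round has expected regret $a(1-\mathbb E\langle u,x_t\rangle^2)\ge a/2$. Each move satisfies $\mathbb E\|u-u'\|=\mathbb EW_1(\nu,\mu)\le4/\sqrt d$.

For unit vectors, $\|uu^\top-u'u'^\top\|_F\le\sqrt2\|u-u'\|$. Thus one move has expected RKHS length at most $6a/(s\sqrt d)$. There are at most $T/\ell$ moves. By (3), the expected total variation is at most
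$$\frac{360\,r^2a^3T}{s\,d^{5/2}}\le\frac{B_T}4 .$$

Now freeze $u$ permanently at the first move that would exceed $B_T$. The resulting environment is admissible. By Markov's inequality, it agrees with the original one with probability at least $3/4$. Since $0\le R_T\le aT$ in both environments, its expected regret is at least $aT/2-aT/4=aT/4$.

**Oblivious drift.** Draw an independent $u\sim\mu$ for each block. Lemma 1 again gives expected regret at least $aT/2$. Each move has RKHS length at most $\sqrt2a/s$. By (3), the total variation is always at most $85r^2a^3T/(sd^2)\le B_T$. By averaging, some deterministic sequence causes expected regret at least $aT/2$.

In both cases, $r\le2\log d$ gives the stated bound. ∎

## C Proof of the Upper Bound

We have $\|M_t\|\le2$ and $\sum_t\|M_{t+1}-M_t\|\le2sB_T$. The step size satisfies $4\eta\le\varepsilon\le1$.

### C.1 Moments of a probe

**Lemma 10.** *Conditionally on the past, $\Theta_t$, $c_t$ and $v$, we have $\mathbb EG=M_tv$ and $\mathbb E\langle q,G\rangle^2\le6d\|q\|^2$ for every fixed $q$.*

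*Proof.* The first two options together contribute $(v^\top\Theta_tv-\operatorname{tr}\Theta_t/d)\,v$ to the mean, and the offset cancels.

In the third option, the mean observation is $z^\top\Theta_tv$ plus an even function of $z$. Since $(d-1)\mathbb Ezz^\top=I-vv^\top$, this option contributes $(I-vv^\top)\Theta_tv$. The sum of the contributions is $M_tv$.

Given the query, $\mathbb Ey_t^2\le2$. For a unit vector $q$, it follows that
$$\mathbb E\langle q,G\rangle^2\le6\big(2\langle q,v\rangle^2+(d-1)(1-\langle q,v\rangle^2)\big)\le6d. \qquad∎$$

### C.2 Proof of Lemma 3

Since $\log(1+x)\le x$ and $\|w_0\|=1$,
$$\log\|w_m\|\le\eta\sum_{i<m}\langle v_i,G_i\rangle+\frac{\eta^2}2\sum_{i<m}\|G_i\|^2 .$$
Except with probability $2ne^{-L}$, all noise values in the run are at most $\sqrt{2L}$ in absolute value. In that case $\|G_i\|^2\le54d^2L$, and the second term is at most $\eta m\varepsilon$.

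The variable $\langle v_i,G_i\rangle$ equals $3$, $-3$ or $0$ times the observation. It is the sum of a variable in $[-3,3]$ and a conditionally $3$-sub-Gaussian noise term. Hence $\langle v_i,G_i\rangle-v_i^\top M_iv_i$ is a martingale difference with variance proxy $18$.

By the maximal sub-Gaussian inequality, all its partial sums are at most $6\sqrt{nL}$, except with probability $e^{-L}$. Since $n\le2L/(\eta\varepsilon)$, we have $6\eta\sqrt{nL}\le1$. Subtracting $1$ and dividing by $\eta m$ proves the lemma. ∎

### C.3 Test vectors

Let $\lambda=\lambda_{\max}(M_0)$. Define
$$(\lambda',\Delta')=\begin{cases}\big(\lambda-\varepsilon,\ \max_i\|M_i-M_0\|\big)&\text{under reactive drift},\\ \big(\lambda-\varepsilon-2\Delta,\ 0\big)&\text{under oblivious drift}.\end{cases}$$

**Lemma 11.** *There are vectors $q_0,\dots,q_n$, determined before $w_0$ is drawn, such that $\|q_0\|=1$ and*
$$\|q_{i+1}\|\le2\|q_i\|,\qquad\|q_i\|\le e^{-\eta\lambda'i},\qquad\|(I+\eta M_i)q_{i+1}-q_i\|\le\eta\Delta'\|q_{i+1}\|.$$

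*Proof.* Let $u$ be a unit top eigenvector of $M_0$. For $|x|\le2$, we use
$$\log(1+\eta x)\ge\eta x-\eta^2x^2\ge\eta(x-\varepsilon). \tag{4}$$

Under reactive drift, take $q_i=(1+\eta\lambda)^{-i}u$. Then $(I+\eta M_i)q_{i+1}-q_i=\eta(M_i-M_0)q_{i+1}$, and the claims follow from (4).

Under oblivious drift, take $q_n$ proportional to $u$ and set $q_i=(I+\eta M_i)q_{i+1}$. Scale the sequence so that $\|q_0\|=1$. These vectors are deterministic. The third inequality is immediate, and the first follows from $I+\eta M_i\succeq I/2$.

Write $\operatorname{Ray}(M,q)=q^\top Mq/\|q\|^2$. Multiplying $q$ by $I+\eta M$ reweights its spectral measure by the increasing function $(1+\eta x)^2$. This cannot decrease the mean of that measure. Therefore
$$\operatorname{Ray}(M_{i-1},q_i)\ge\operatorname{Ray}(M_i,q_i)-\|M_i-M_{i-1}\|\ge\operatorname{Ray}(M_i,q_{i+1})-\|M_i-M_{i-1}\|.$$
Starting from $\operatorname{Ray}(M_{n-1},q_n)\ge\lambda-\Delta$, we obtain $\operatorname{Ray}(M_i,q_{i+1})\ge\lambda-2\Delta$ for all $i$. By Cauchy–Schwarz and (4),
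$$\|q_i\|\ge\big(1+\eta\operatorname{Ray}(M_i,q_{i+1})\big)\|q_{i+1}\|\ge e^{\eta\lambda'}\|q_{i+1}\|.$$
This gives the second inequality. ∎

### C.4 Proof of Lemma 4

Set $b_i=\|q_i\|\|w_i\|$ and $D_i=\eta\|w_i\|\langle q_{i+1},G_i-M_iv_i\rangle$. The update rule gives
$$\langle q_n,w_n\rangle=\langle q_0,w_0\rangle+\sum_{i<n}D_i+\sum_{i<n}\big\langle(I+\eta M_i)q_{i+1}-q_i,\,w_i\big\rangle. \tag{5}$$

**The initial term.** By (F1) and the Paley–Zygmund inequality, $|\langle q_0,w_0\rangle|\ge1/(2\sqrt d)$ with probability at least $3/16$.

**The noise term.** By Lemmas 10 and 11, $D_i$ is a martingale difference with conditional second moment at most $24\eta^2d\,b_i^2$. Let
$$S=\sum_{i<n}D_i\,\mathbf 1\{b_i\le e^{1-\eta\varepsilon i}\}.$$
The indicators are predictable, so
$$\mathbb ES^2\le\frac{24e^2\eta^2d}{1-e^{-2\eta\varepsilon}}\le\frac{24e^2\eta d}{\varepsilon}\le\frac1{1024\,d}.$$
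By Chebyshev's inequality, $|S|\le1/(8\sqrt d)$ with probability at least $15/16$. The two events hold together with probability at least $1/8$, and we work on their intersection.

**The drift term.** Let $\varepsilon'=\varepsilon+100\sqrt d\,\Delta'$. Since $\Delta'\le4$, we have $\eta\varepsilon'\le1$. Suppose, for a contradiction, that $b_i\le e^{1-\eta\varepsilon'i}$ for all $i\le n$. Then $\sum_iD_i=S$. By Lemma 11, the last sum in (5) has absolute value at most
$$2\eta\Delta'\sum_{i<n}b_i\le\frac{2e\eta\Delta'}{1-e^{-\eta\varepsilon'}}\le\frac{4e\Delta'}{\varepsilon'}\le\frac1{8\sqrt d}.$$
Thus $|\langle q_n,w_n\rangle|\ge1/(4\sqrt d)$. But $|\langle q_n,w_n\rangle|\le b_n\le e^{1-L}\le e/d^3$, which is a contradiction.

Hence $b_m>e^{1-\eta\varepsilon'm}$ for some $m$, and $m\ge1$ because $b_0=1$. Since $\|q_m\|\le e^{-\eta\lambda'm}$, this gives $\rho_m>\lambda'-\varepsilon'$. In both models, $\lambda'-\varepsilon'\ge\lambda-2\varepsilon-100\kappa\Delta$. ∎

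### C.5 Proof of Theorem 5

Choose
$$\varepsilon=18L\Big(\frac{s^2d^p(1+B_T)}T\Big)^{1/4}.$$
If $\varepsilon>s$, any choice of queries has regret at most $2sT\le2\varepsilon T$. Assume therefore that $\varepsilon\le s$. The parameter choices give $N\le48000\,d^2L^4/\varepsilon^2$ and
$$N\le H\le\frac{10^5s\,d^2L^4}{\varepsilon^3}\le\frac{\varepsilon T}{\kappa s(1+B_T)}\le T. \tag{6}$$
There are at most $2T/H$ periods. Their exploration rounds cost at most $2sN\cdot2T/H\le4\varepsilon T$.

Consider a period whose exploration is completed. Let $\bar M$ be its first matrix, and let $\bar\Delta$ be the variation of $M_t$ within it. Call the period *good* if the conclusion of Lemma 3 holds for all its runs and the conclusion of Lemma 4 holds for at least one. The period fails to be good with probability at most
$$8L(2n+1)e^{-L}+(7/8)^{8L}\le4Te^{-L}\le1/T.$$

In a good period, the selected score is at least $\lambda_{\max}(\bar M)-2\varepsilon-101\kappa\bar\Delta$. By Lemma 3, the selected points satisfy
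$$\lambda_{\max}(\bar M)-\frac1m\sum_{i<m}v_i^\top\bar Mv_i\le3\varepsilon+102\kappa\bar\Delta. \tag{7}$$
In any later round of the period, regret measured with $M_t$ exceeds regret measured with $\bar M$ by at most $2\bar\Delta$. The values of $\bar\Delta$ sum to at most $2sB_T$ over all periods. Taking expectations and using (6), we obtain
$$\mathbb ER_T\le4\varepsilon T+3\varepsilon T+208\,\kappa HsB_T+2s\le217\,\varepsilon T. \qquad∎$$

## D Proof of the Regret Orders

### D.1 Proof of Corollary 6 and Remark 1

Since $\gamma_T=\tilde\Theta(d^2)$, Theorem 5 gives the exponent $a=p/8$. Conversely, take $T=d^3$ and $B_T=d^{3-p}$. Theorem 2 gives regret $\Omega(T/\log^{2/3}d)$, while a bound with exponent $a$ gives $\tilde O(d^{2a-p/4}T)$. Hence $a\ge p/8$.

For Remark 1, the lower bound is unchanged, because Lemma 1 covers every point computed from the transcript. For the upper bound, explore continuously in periods of $N$ rounds, and recommend uniformly from the list selected in the previous period. By (7), the expected regret is $O(\varepsilon T+\kappa N(1+B_T))$. Take $\varepsilon^3=d^pL^4(1+B_T)/T$, and use the trivial bound if this exceeds $1$. ∎

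### D.2 Proof of Theorem 7

**The kernel.** For $j\ge4$, let $d_j=2^j$ and $s_j=c\,d_j^{-\alpha}$, with $c$ chosen so that $\sum_js_j^2=1$. On $\mathcal X=\prod_{j\ge4}\mathbb S^{d_j-1}$, define the continuous kernel
$$k(x,x')=\sum_{j\ge4}s_j^2\langle x_j,x_j'\rangle^2 .$$
The space $\mathcal X$ is compact, connected, locally connected and metrizable. By (F4), there is a continuous surjection $\psi:[0,1]\to\mathcal X$. Set $k_\alpha=k(\psi(\cdot),\psi(\cdot))$.

Composition with $\psi$ is an isometry between the two RKHSs, and $x\mapsto\min\psi^{-1}(x)$ is a Borel right inverse of $\psi$. The two bandit problems are therefore equivalent, and we work on $\mathcal X$.

Every $f$ in the RKHS has a minimum-norm representation
$$f(x)=\sum_js_j\,x_j^\top A_jx_j,\qquad\|f\|_k^2=\sum_j\|A_j\|_F^2,$$
and this representation is linear in $f$.

**Lower bound.** Let $d_*=(T/B_T)^{1/(p+2\alpha)}$, and choose the smallest $j\ge4$ with $d_j\ge d_*$. A function of $x_j$ alone has $k$-norm at most its $k_{d_j,s_j}$-norm, so Theorem 2 applies to this factor. Up to constants depending on $\alpha$, we have $s_j\asymp d_*^{-\alpha}$ and $s_jd_j^pB_T/T\asymp d_*^{-3\alpha}$. The regret is thus at least a constant multiple of $Td_*^{-\alpha}/\log^{2/3}d_j$, as claimed.

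**Upper bound.** Let $\delta=(1+B_T)/T$ and $d_*=\delta^{-1/(p+2\alpha)}$. Run a copy of RPI with independent coins on each factor with $d_j\le d_*$. On the other factors, play a fixed point. Since $f_t$ is additive, the regret is the sum of the regrets of the factors.

Factor $j$ obeys model (2) with $\Theta_t=s_jA_{t,j}$, where $c_t$ is the contribution of the other factors. Indeed, we may regard their coins in round $t$ as being drawn first. Under oblivious drift, $\Theta_t$ is deterministic.

By Theorem 5 and $p\ge2\alpha$, each of the $O(\log T)$ active factors contributes at most
$$O\big(T\log T\,(d_j^{\,p-2\alpha}\delta)^{1/4}\big)=O\big(Td_*^{-\alpha}\log T\big).$$
The remaining factors contribute at most $2T\sum_{d_j>d_*}s_j=O(Td_*^{-\alpha})$. Summing proves the bound. The argument also covers $B_T=0$. ∎

### D.3 Proof of Corollary 8

The upper bound of Theorem 7 with $p=2$ gives regret $\tilde O(T^{1-\beta})$ for every oblivious sequence with $B_T\le1$. This covers both the stationary upper bound and the claim for $\omega=1$.

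For the stationary lower bound, use the first factor $j$ whose block length $\ell$, with $a=s_j/2$, is at least $T$. Then $d_j^{2+2\alpha}=\tilde\Theta(T)$, and the environment never moves. Lemma 1 gives regret at least $s_jT/4=\tilde\Omega(T^{1-\beta})$.

For reactive drift, we may assume $\omega\le T$. Apply Theorem 7 with $B_T=T^{-\beta}/\omega$. The assumed guarantee forces
$$\big(T^{-1-\beta}/\omega\big)^{2\alpha/(5+4\alpha)}=\tilde O(T^{-\beta}).$$
Therefore $\omega=\tilde\Omega(T^{\zeta})$, where
$$\zeta=\frac{\beta(5+4\alpha)}{2\alpha}-1-\beta=\frac{1-2\alpha}{4+4\alpha}. \qquad∎$$
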